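\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rh}{\hat\rho_h}
\newcommand{\ve}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{Universal Limit Laws for Kernel Density Estimators\\ in Large Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the kernel estimator of a density $\rho$ on $\R^d$ built from $n=e^{\alpha d}$ samples. Biroli and M\'ezard computed its exponential order, and found a glass transition at a bandwidth $h_G$, when the distances between data points obey a large deviation principle with a convex rate function. We go from the exponential order to the limit law, and we assume only that $\|\rho\|_\infty\le e^{O(d)}$ and $\E|y|^2=O(d)$. For all $\alpha$ and all test points outside a set of arbitrarily small measure, there are three regimes. Below $h_G$ the estimator is a positive stable variable with Poisson--Dirichlet weights. Between $h_G$ and $2^{1/(2\gamma)}h_G$, where $\gamma$ is the exponent of the kernel, it obeys a law of large numbers with stable fluctuations. Above this value the fluctuations are Gaussian, which corrects the threshold previously given for the central limit theorem. For log-concave densities no value of $\alpha$ has to be excluded. Examples show that in general neither the exceptional set nor the bound on $\rho$ can be dropped, and that the glass transition can be discontinuous.
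\end{abstract}

\section{Introduction}

Let $y_1,\dots,y_n$ be independent samples from a density $\rho$ on $\R^d$. The kernel estimator of $\rho$ with bandwidth $h$ is
\begin{equation}\label{eq:kde}
\rh(x)=\sum_{i=1}^n z_i,\qquad z_i=\frac{1}{nh^d}K\Big(\frac{x-y_i}{h}\Big).
\end{equation}
We study it when $n$ and $d$ grow with $\alpha=(\log n)/d$ of order one, at a test point $x$ drawn from $\rho$ independently of the data. Sums of this kind also govern dense associative memories \cite{LM} and diffusion models run with the empirical score \cite{BBBM}.

Biroli and M\'ezard \cite{BM} observed that \eqref{eq:kde} is the partition function of a Random Energy Model (REM) \cite{Derrida}. Their main theorem gives the limit of $d^{-1}\log\rh(x)$ for a class of densities which they call pure, and so determines $\rh(x)$ up to a factor $e^{o(d)}$. They also state Gaussian and stable limit laws, and refer for the proofs to the methods of \cite{BKL,BBM}. Those methods need the law of $|x-y|^2$ on a window of width $O(1)$, located where this law has mass $e^{-\alpha d}$. A large deviation principle does not contain that information.

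When the coordinates are independent, sharp large deviation estimates can provide it. In this way Concetti and Franchini \cite{CF} recently obtained Poisson and Poisson--Dirichlet statistics for exponentially many samples of a linear energy, with i.i.d.\ fields and i.i.d.\ discrete spins. For general data, Merger and Goldt \cite{MG} gave a pointwise description of $d^{-1}\log\rh(x)$, assuming that the relevant limits exist. We know of no earlier limit law for $\rh(x)$ in this regime that allows general dependence between the coordinates.

We show here that an upper bound on the density and on its second moment is enough. Section~\ref{sec:overview} describes the results informally. Sections~\ref{sec:setup} and~\ref{sec:results} give the definitions and statements, Section~\ref{sec:examples} gives two examples, and the last two sections contain the proofs.

\section{A high-level overview}\label{sec:overview}

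\subsection{A simple example: standard Gaussian data}

Take $\rho=\mathcal N(0,\mathrm{Id})$ and a Gaussian kernel. The glass transition is at $h_G=l^{-1/2}$, where $2\alpha=\log(1+l)-l/(1+l)^2$ \cite{BM}. Corollary~\ref{cor:pure} below shows that, for every $\alpha>0$, the fluctuations are controlled by the index $m=(h/h_G)^2$. They are stable of index $m$ when $m<2$ and Gaussian when $m>2$.

The central limit theorem (CLT) therefore sets in at $\sqrt2\,h_G$. This is the ratio of two between critical temperatures known for the Gaussian REM \cite{BKL}. In \cite{BM} the onset of the CLT is placed instead where the variance of $\rh(x)$ crosses its squared mean. For $\alpha=0.1$ one has $h_G\simeq1.37$ and $\sqrt2\,h_G\simeq1.94$, while that crossing is at $h\simeq1.61$. Between the last two values the relative variance is exponentially small, but the fluctuations are not Gaussian.

\subsection{The main results in brief}

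For a general density we attach two numbers to each pair $(\alpha,x)$: a critical bandwidth $h_G$ and a ratio $\theta\in(0,1]$. Both are read off from the masses of the balls centred at $x$. The index is $m=\theta\,(h/h_G)^{2\gamma}$, and Theorem~\ref{thm:main} gives the following picture.

\begin{center}
\begin{tabular}{lll}
bandwidth & terms that carry the sum & fluctuations\\ \hline
$h<h_G$ & the nearest neighbours of $x$ & positive stable, index $m<1$\\
$h_G<h<2^{1/(2\gamma)}h_G$ & a diverging number & stable, index $m<2$\\
$h>2^{1/(2\gamma)}h_G$ & a diverging number & Gaussian
\end{tabular}
\end{center}

Pure densities and log-concave densities have $\theta\to1$. When $\theta<1$ a different behaviour appears: the participation ratios jump at $h_G$.

\subsection{Why a bound on the density suffices}

The main work is a local law, Theorem~\ref{thm:local}. It says that, near the distance from $x$ to its nearest neighbour, the mass of a ball is an exponential function of its squared radius, up to a factor $1+o(1)$. The proof has three steps.

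First, the scalar product of two independent vectors with bounded densities has a rapidly decaying characteristic function. This is a continuous counterpart of an estimate of Rao and Yehudayoff on the hypercube \cite{RY}; see also \cite{CR}. We prove it by passing to sums of independent copies, a device borrowed from two-source extractors \cite{Bourgain}.

Second, a Gaussian function of $|x-y|^2$ is exactly a positive mixture of products $f(x)g(y)$. The mixture comes from observing $y$ through Gaussian noise, as in stochastic localization \cite{Eldan}. The first step applies to each product, and this gives a smoothness estimate that is \emph{relative} to the local mass, even where that mass is exponentially small.

Third, this estimate bounds the second derivative of the log-mass wherever it is touched from above by a parabola. We show that such points account for most values of $\alpha$. The argument is a one-dimensional weighted version of the $W^{2,\epsilon}$ estimate for elliptic equations \cite{Lin,CC}.

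\section{General setup}\label{sec:setup}

Throughout, $N=\alpha d$ and $n=\lceil e^N\rceil$. The density $\rho$ depends on $d$. We call $E(x,y)=|x-y|^2/2$ the energy of $y$, and we set
\[
F_x(s)=\int\rho(y)\,\mathbf 1\{E(x,y)\le s\}\,dy,\qquad
\ve_x(a)=\min\{s:F_x(s)\ge e^{-a}\}\quad(a>0).
\]
Since $F_x$ is continuous, $F_x(\ve_x(a))=e^{-a}$ and $\ve_x$ is strictly decreasing. The energies of the data points have the law of $\ve_x(a_1),\dots,\ve_x(a_n)$, where the $a_i$ are independent standard exponential variables.

\subsection{Kernels}

We use the $\gamma$-kernels of \cite{BM}, $K(x)\propto\exp(-\frac{d}{2\gamma}(|x|^2/d)^\gamma)$ with $\gamma\ge1$. Thus $z_i=k_h(E(x,y_i))/n$, where
\[
k_h(s)=k_h(0)\,e^{-\lambda\psi(s)},\qquad \lambda=h^{-2\gamma},\qquad \psi(s)=\frac d{2\gamma}\Big(\frac{2s}d\Big)^\gamma .
\]

\subsection{Densities}

\begin{definition}
The density $\rho$ is \emph{admissible} if, for some $B\ge1$ independent of $d$,
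\[
\|\rho\|_\infty\le B^d\qquad\text{and}\qquad\int|y|^2\rho(y)\,dy\le Bd .
\]
\end{definition}

Products of densities with bounded suprema and second moments are admissible. So is any distribution with second moment $O(d)$ after adding Gaussian noise of fixed variance per coordinate. So is every isotropic log-concave density, since the slicing theorem \cite{KL} bounds it by $B^d$ with $B$ universal. For fixed $B$ the class is closed under arbitrary mixtures.

\begin{definition}
The density $\rho$ is \emph{pure} if there is a convex $C^1$ function $J:(0,\infty)\to[0,\infty)$ such that $-d^{-1}\log F_x(ud)\to J(u)$ in probability, for $x\sim\rho$ and every $u>0$.
\end{definition}

In \cite{BM} purity is defined by the concentration of a cumulant generating function. The property above is the consequence drawn there under regularity assumptions and used in the proofs. For a pure density and $0<\alpha<J(0+)$, let $u_\alpha$ solve $J(u_\alpha)=\alpha$. The glass transition of \cite{BM} is at
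\begin{equation}\label{eq:hGpure}
h_G(\alpha)=\big(|J'(u_\alpha)|\,(2u_\alpha)^{1-\gamma}\big)^{-1/(2\gamma)} .
\end{equation}

\subsection{Critical bandwidth, index and normalizations}

The following quantities are defined for every density and every $x$, as soon as $N>1$.

\begin{definition}
For real $j<N$ let $\delta(j)=\psi(\ve_x(N-j))-\psi(\ve_x(N))$. Set
\[
\lambda_0=\frac1{\delta(1)},\qquad \lambda_G=\sup_{1\le j<N}\frac j{\delta(j)},\qquad
h_G=\lambda_G^{-1/(2\gamma)},\qquad \theta=\frac{\lambda_0}{\lambda_G},\qquad m=\frac{\lambda_0}{\lambda}.
\]
The scale of the largest term, the truncated mean and the truncated variance are
\[
b=\frac{k_h(\ve_x(N))}n,\qquad \bar\rho=n\,\E[z_1\mathbf 1\{z_1\le b\}],\qquad \sigma^2=n\Var(z_1\mathbf 1\{z_1\le b\}).
\]
\end{definition}

Expectations and limits in law ($\Rightarrow$) for the estimator refer to the data, with $x$ held fixed. The weight of the $i$-th data point is $W_i=z_i/\rh(x)$.

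Let $\zeta_1<\zeta_2<\cdots$ be the points of a Poisson process of unit rate on $(0,\infty)$. Define
\[
S_m=\sum_k\zeta_k^{-1/m}\quad(0<m<1),\qquad
T_m=\lim_{r\to\infty}\Big(\sum_{\zeta_k<r}\zeta_k^{-1/m}-\int_1^rt^{-1/m}dt\Big)\quad(0<m<2).
\]
Both are totally skewed stable variables of index $m$, with L\'evy measure $mz^{-1-m}dz$ on $(0,\infty)$. The sequence $(\zeta_k^{-1/m}/S_m)_k$ has the Poisson--Dirichlet law $\mathrm{PD}(m,0)$ \cite{PY}.

\section{Results}\label{sec:results}

\subsection{Exponential order}

We first record what the usual moment argument for the REM gives without any hypothesis. Let $\Phi(a)=\sup_{0<a'\le a}[\log k_h(\ve_x(a'))-a']$.

\begin{proposition}\label{prop:exp}
For every density, every $x$ and $h$, and $0<L<N$, with probability at least $1-7e^{-L}$,
\[
\Phi(N-L)-\log2\le\log\rh(x)\le\Phi(N+L)+L+\log(N+L).
\]
\end{proposition}

For a pure density, the choice $L=\sqrt d$ shows that $d^{-1}\log(\rh(x)/k_h(0))$ tends in probability to $-\min_{u\ge u_\alpha}[J(u)+\lambda(2u)^\gamma/(2\gamma)]$. This is the main theorem of \cite{BM} in variational form.

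\subsection{Glass transition and limit laws}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\rho$ be admissible, and let $\gamma\ge1$, $A>1$ and $\eta>0$. There are a constant $C$ and, for all large $d$, sets $\cG_d\subset[1/A,A]\times\R^d$ with the following properties. The complement of $\cG_d$ has measure at most $\eta$ for $d\alpha\,\rho(x)dx$, and $1/C\le\lambda_0\le\lambda_G\le C$ on $\cG_d$.

Fix $h>0$ and take any $(\alpha_d,x_d)\in\cG_d$. Pass to any subsequence along which $\lambda_0$ and $\lambda_G$ converge, and let $h_G$ and $m$ stand for their limiting values. Then, at $x=x_d$:
\begin{enumerate}
\item[(i)] If $h<h_G$, then $m<1$ and $\rh(x)/b\Rightarrow S_m$. The weights, in decreasing order, converge in law in $\ell^1$ to $\mathrm{PD}(m,0)$.
\item[(ii)] If $h>h_G$, then $\rh(x)/\bar\rho\to1$ and $\max_iW_i\to0$ in probability.
\item[(iii)] If $h<2^{1/(2\gamma)}h_G$, then $m<2$ and $(\rh(x)-\bar\rho)/b\Rightarrow T_m$.
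\item[(iv)] If $h>2^{1/(2\gamma)}h_G$, then $(\rh(x)-\bar\rho)/\sigma\Rightarrow\mathcal N(0,1)$.
\end{enumerate}
If $\rho$ is also log-concave, one can take $\cG_d$ of the form $[1/A,A]\times\cX_d$.
\end{theorem}

Subsequences appear only because nothing relates the densities in different dimensions, or the different test points. In case (i) the participation ratios satisfy $\E\sum_iW_i^k\to\Gamma(k-m)/(\Gamma(k)\Gamma(1-m))$ for $k>1$, which is their value under $\mathrm{PD}(m,0)$.

\subsection{Pure and log-concave densities}

For these two classes the truncations can be removed.

\begin{corollary}\label{cor:pure}
Let $\rho$ be admissible, and either pure or log-concave. The sets $\cG_d$ can be chosen, still of product form in the log-concave case, so that $\theta\to1$. Hence $m=(h/h_G)^{2\gamma}$. Moreover $\rh(x)/\E\rh(x)\to1$ in probability if $m>1$, and
\[
\frac{\rh(x)-\E\rh(x)}b\Rightarrow T_m-\frac m{m-1}\quad\text{if }1<m<2,\qquad
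\frac{\rh(x)-\E\rh(x)}{\sqrt{\Var\rh(x)}}\Rightarrow\mathcal N(0,1)\quad\text{if }m>2 .
\]
If $\rho$ is pure and $\alpha_d\to\alpha$, then $h_G$ is given by \eqref{eq:hGpure}.
\end{corollary}

By the convergence of types theorem, no centring and scaling gives a nondegenerate Gaussian limit when $m<2$. We do not treat the boundary case $m=2$.

\subsection{Local law of the distances}

The estimate behind Theorem~\ref{thm:main} does not involve the kernel.

\begin{theorem}\label{thm:local}
Let $\rho$ be admissible, $A>1$, $M\ge2B$ and $\cB=\{x:|x|^2\le Md\}$. There are $c,C>0$, depending only on $A,B,M$, and for $d\ge C$ a set $\cX_d\subset\cB$ with $\rho(\cB\setminus\cX_d)\le e^{-d}$, such that the following holds. Call $(\alpha,x)$ \emph{$R$-regular} if, for some $\beta\in[1/R,C\sqrt R]$ and all $s\in\R$,
\begin{equation}\label{eq:local}
e^{\beta s}\Big(1-\frac{CRs^2}d\Big)-e^{-d}\;\le\; e^{N}F_x(\ve_x(N)+s)\;\le\;(1+e^{-d})\,e^{\beta s+Rs^2/d}.
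\end{equation}
\begin{enumerate}
\item[(a)] Let $x\in\cX_d$ and let $R\in[1,d]$ be a power of two. Then $(\alpha,x)$ is $R$-regular for all $\alpha\in[1/A,A]$ outside a set of Lebesgue measure at most $CR^{-c}$.
\item[(b)] If $\rho$ is log-concave, there is $R=R(A,B,M)$ such that every pair in $[1/A,A]\times\cX_d$ is $R$-regular, with $\beta=(\log F_x)'(\ve_x(N))$.
\item[(c)] For $x\in\cX_d$ one has $\ve_x(1)-\ve_x(2)\ge c\sqrt d$.
\end{enumerate}
\end{theorem}

\section{Two detailed examples}\label{sec:examples}

In this section $\gamma=1$. The proofs are in Section~\ref{sec:exproofs}.

\subsection{A Gaussian density with a rare component}

\begin{proposition}\label{prop:mix}
Let $\alpha_0=0.01$, let $\rho=(1-e^{-\alpha_0d})\mathcal N(0,\mathrm{Id})+e^{-\alpha_0d}\mathcal N(0,\frac12\mathrm{Id})$, and let $|x_d|^2/d\to1$.
\begin{enumerate}
\item[(a)] At $\alpha=\alpha_0$ and for small $h$, the variable $d^{-1}\log\rh(x_d)$ does not concentrate.
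\item[(b)] There is $\alpha_1>\alpha_0$ such that $\lim\theta<1$ along every sequence as in Theorem~\ref{thm:main} with $\alpha_d\to\alpha\in(\alpha_0,\alpha_1)$.
\end{enumerate}
\end{proposition}

This density is admissible, so by (a) some values of $\alpha$ must be excluded in Theorem~\ref{thm:main}. We do not know whether this is necessary for densities that are both admissible and pure.

In case (b) the transition is discontinuous. The limit of $\E\sum_iW_i^2$ is $1-m>1-\theta$ throughout the glass phase, and it is $0$ above $h_G$. Just above $h_G$ the law of large numbers holds together with stable fluctuations of index less than one.

\subsection{A slightly blurred hypercube}

\begin{proposition}\label{prop:cube}
Let $\rho$ be the law of a uniform point of $\{\pm1\}^d$ plus an independent uniform point of $[-d^{-2},d^{-2}]^d$. Then $\rho$ is pure. For $x$ in its support and any $\alpha,h>0$, the ordered weights do not converge to any law $\mathrm{PD}(m,0)$ with $0<m<1$.
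\end{proposition}

Here $\|\rho\|_\infty^{1/d}=d^2/4$. So purity cannot replace the bound on the density.

\section{Proofs}

In Sections~\ref{sec:bil}--\ref{sec:prooflocal}, the constants $c,C>0$ depend only on $A,B,M$ and may change from line to line, and $d\ge16$ is large. We write $\varphi_v$ for the centred Gaussian density of variance $v$ on $\R$, and $\varphi_v^{(d)}$ for its $d$-fold product.

Let $\tilde\rho=\rho\mathbf 1_{3\cB}$, and define $\tilde F_x$ as $F_x$ with $\tilde\rho$ in place of $\rho$. Markov's inequality gives $\rho(\cB)\ge1-B/M\ge1/2$. By the triangle inequality, for $x\in\cB$,
\begin{equation}\label{eq:trunc}
\tilde F_x=F_x\ \text{ on }(-\infty,2Md],\qquad F_x(2Md)\ge1/2 .
\end{equation}
A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Hence $|\cB|\le C^d$, and for $x\in\cB$, $s>0$ and $\alpha\in[1/A,A]$,
\begin{equation}\label{eq:range}
F_x(s)\le B^d(4\pi es/d)^{d/2},\qquad cd\le\ve_x(N)<2Md .
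\end{equation}

\subsection{Scalar products of independent vectors}\label{sec:bil}

We use the inequality of Bobkov and Chistyakov \cite{BC}: if $Y_1,\dots,Y_k$ are independent vectors in $\R^d$ with bounded densities $p_1,\dots,p_k$, then the density $p_S$ of their sum satisfies
\begin{equation}\label{eq:BC}
\|p_S\|_\infty^{-2/d}\ge e^{-1}\sum_j\|p_j\|_\infty^{-2/d}.
\end{equation}

\begin{lemma}\label{lem:bil}
Let $X,Y$ be independent vectors in $\R^d$ with densities bounded by $p^d$ and $q^d$. For every measurable complex function $g$ with $|g|\le1$ and every $\xi\in\R$,
\[
\Delta:=\E_X\big|\E_Y\,g(Y)e^{i\xi X\cdot Y}\big|\le\Big(1+\frac{\xi^2}{(20pq)^2}\Big)^{-d/8}.
\]
\end{lemma}

\begin{proof}
Assume $\xi\ne0$ and put $r=|\xi|/(20pq)$. Let $\phi$ be the characteristic function of $X$, and let $S=\sum_{j=1}^k(Y_j-Y_j')$ be built from $2k$ independent copies of $Y$. By Jensen's inequality and expansion of the power,
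\[
\Delta^{2k}\le\E_X\big|\E_Y\,g(Y)e^{i\xi X\cdot Y}\big|^{2k}\le\E|\phi(\xi S)| .
\]
By \eqref{eq:BC} the density of $S$ is at most $(q\sqrt{e/(2k)})^d$. By Plancherel's theorem, $\int|\phi(\xi s)|^2ds\le(2\pi p/|\xi|)^d$. Since $2\pi e\sqrt{e/2}<20$,
\[
\Delta^{4k}\le\E|\phi(\xi S)|^2\le(er\sqrt k)^{-d}.
\]
If $r\ge1$, take $k=1$ to get $\Delta\le(e^2r^2)^{-d/8}$. If $r<1$, take $k=\lceil r^{-2}\rceil\le2r^{-2}$ to get $\Delta\le e^{-dr^2/8}$. Both bounds are at most $(1+r^2)^{-d/8}$.
\end{proof}

\subsection{Smoothness inside a Gaussian window}

For $v\in[1/2,d]$ put
\[
P_t(x,\xi)=\int\tilde\rho(y)\,\varphi_v(E(x,y)-t)\,e^{i\xi E(x,y)}dy,\qquad \chi(\xi)=(1+v\xi^2)^{-2}.
\]

\begin{lemma}\label{lem:window}
There is $C_1=C_1(B,M)$ such that, for all $v\in[1/2,d]$, $L\ge1$ and $\xi\in\R$,
\[
\int_{\cB}\int_\R\Big(|P_t(x,\xi)|-C_1L^4\chi(\xi)P_t(x,0)\Big)_+dt\,dx\le C_1^d\,L^{-d/4}\chi(\xi).
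\]
\end{lemma}

\begin{proof}
Let $\cS\subset\cB\times\R$ be a Borel set, and let $\tau=v/(2(M+1)d)$. For $x\in\cB$ the number $v(x)=v-\tau(|x|^2+d)$ lies in $[v/2,v]$. For $\omega=(w,w_0,t)\in\R^d\times\R\times\R$ define
\begin{align*}
f_\omega(x)&=\mathbf 1_{\cS}(x,t)\,\varphi_{v(x)}\big(t-|x|^2/2+x\cdot w-w_0\big),\\
g_\omega(y)&=\tilde\rho(y)\,\varphi^{(d)}_\tau(w-y)\,\varphi_{\tau d}\big(w_0-|y|^2/2\big).
\end{align*}
If $w\sim\mathcal N(y,\tau\mathrm{Id})$ and $w_0\sim\mathcal N(|y|^2/2,\tau d)$ are independent, then $|x|^2/2-x\cdot w+w_0$ is Gaussian with mean $E(x,y)$ and variance $v-v(x)$. Therefore
\begin{equation}\label{eq:mixture}
\int f_\omega(x)g_\omega(y)\,dw\,dw_0=\mathbf 1_{\cS}(x,t)\,\tilde\rho(y)\,\varphi_v(E(x,y)-t).
\end{equation}
Let $Z(\omega)=\int f_\omega\int g_\omega$. By \eqref{eq:mixture}, $\int Z\,d\omega=\int_{\cS}P_t(x,0)\,dx\,dt$.

When $Z(\omega)>0$, normalize $f_\omega$ and $g_\omega$ to probability densities, with suprema $p^d$ and $q^d$. Since $v(x)\ge1/4$ and $\tau d\ge c$, we have $(pq)^d\le C^d\tau^{-d/2}/Z$. Also $e^{i\xi E}=e^{i\xi|x|^2/2}e^{i\xi|y|^2/2}e^{-i\xi x\cdot y}$. Lemma~\ref{lem:bil} and the inequality $(1+u)^{d/8}\ge(1+ud/16)^2$ then give
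\begin{align*}
\int f_\omega(x)\Big|\int g_\omega(y)e^{i\xi E}dy\Big|dx
&\le Z\,\big(1+cv\xi^2Z^{2/d}\big)^{-2}\\
&\le C\chi(\xi)\,Z\max(1,Z^{-4/d})\le C\chi(\xi)\big(L^4Z+L^{-d/4}\sqrt Z\big).
\end{align*}
The last step treats the cases $Z\ge L^{-d}$ and $Z<L^{-d}$ separately.

Next we show that $\int\sqrt Z\,d\omega\le C^d$. Fix $x\in\cB$ and $y\in3\cB$. As a function of $\omega$, the product $f_\omega(x)g_\omega(y)$ is at most $\tilde\rho(y)$ times a Gaussian probability density. Its mean $(y,|y|^2/2,E(x,y))$ has $\ell^1$ norm at most $Cd$. Its first $d$ coordinates are independent with variance at most $1$, and the last two have variance at most $d$. By H\"older's inequality, $e^{|\omega|_1}$ has mean at most $C^d$ under this law. Hence $\int Ze^{|\omega|_1}d\omega\le C^d|\cB|$. The claim follows by Cauchy--Schwarz, since $\int e^{-|\omega|_1}d\omega=2^{d+2}$.

Integrating over $\omega$ and using \eqref{eq:mixture}, we obtain, with $C_1$ independent of $\cS$,
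\[
\int_{\cS}|P_t(x,\xi)|\,dx\,dt\le C_1L^4\chi(\xi)\int_{\cS}P_t(x,0)\,dx\,dt+C_1^dL^{-d/4}\chi(\xi).
\]
Now take for $\cS$ the set where $|P_t(x,\xi)|>C_1L^4\chi(\xi)P_t(x,0)$.
\end{proof}

Let $D=A+1$ and $H=\tilde F_x+e^{-Dd}$. Let $\mathcal K$ be the set of numbers $2^k/d\le1$ with $k=0,1,2,\dots$

\begin{lemma}\label{lem:smooth}
For all $x\in\cB$ outside a set of $\rho$-measure at most $e^{-d}/2$, the function $H$ is $C^2$ and has the following property. For all $\kappa\in\mathcal K$ and $s_0,\beta\in\R$, the function $f(s)=H(s_0+s)e^{-\beta s-\kappa s^2}$ satisfies
\begin{equation}\label{eq:smooth}
\sup|f''|\le C\kappa^{3/2}\int_\R f .
\end{equation}
\end{lemma}

\begin{proof}
Let $v=1/(2\kappa)$ and
\[
r_v(x)=\iint(1+\xi^2)\Big(|P_t(x,\xi)|-C_1L^4\chi(\xi)P_t(x,0)\Big)_+dt\,d\xi .
\]
Lemma~\ref{lem:window} gives $\int_{\cB}r_v\,\rho\le C(BC_1)^dL^{-d/4}$. Fix $L=L(A,B,M)$ large. By Markov's inequality and a union bound over $\mathcal K$, we have $r_v(x)\le d^{-3/2}e^{-Dd}$ for all these $v$, outside a set of $\rho$-measure at most $e^{-d}/2$.

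Fix such an $x$ and any $t\in\R$. The function $G(s)=\tilde F_x(s)\varphi_v(s-t)$ is continuous and integrable. Substituting $s=E(x,y)+u$ gives
\[
\hat G(\xi):=\int G(s)e^{i\xi s}ds=\int_0^\infty e^{i\xi u}P_{t-u}(x,\xi)\,du .
\]
It follows that
\[
\int(1+\xi^2)\big(|\hat G(\xi)|-C_1L^4\chi(\xi)\hat G(0)\big)_+d\xi\le r_v(x).
\]
Since $\int\xi^2\chi(\xi)d\xi=\frac\pi2v^{-3/2}$, Fourier inversion shows that $G$ is $C^2$, with $\sup|G''|\le Cv^{-3/2}\int G+r_v(x)$.

We also have $\sup|\varphi_v''|\le v^{-3/2}$ and $r_v(x)\le v^{-3/2}e^{-Dd}$. So $H(s)\varphi_v(s-t)$, whose integral is $\int G+e^{-Dd}$, satisfies \eqref{eq:smooth}. For a suitable $t$, the function $f$ is a positive multiple of a translate of it.
\end{proof}

\subsection{Contact points}

Fix $x$ as in Lemma~\ref{lem:smooth} and let $\Lambda=\log H$. This function is $C^2$ and nondecreasing, and the measure $\mu(ds)=\Lambda'(s)ds$ has total mass at most $Dd+1$. Define the closed sets
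\[
\cC_\kappa=\big\{s_0:\ \Lambda(s_0+s)\le\Lambda(s_0)+\Lambda'(s_0)s+\kappa s^2/2\ \text{ for all }s\in\R\big\},
\]
which increase with $\kappa$.

Let $\kappa\in\mathcal K$, $s_0\in\cC_\kappa$ and $\beta=\Lambda'(s_0)$. The function $f(s)=H(s_0+s)e^{-\beta s-\kappa s^2}/H(s_0)$ is at most $e^{-\kappa s^2/2}$, so \eqref{eq:smooth} gives $\sup|f''|\le C\kappa$. Moreover $f(0)=1$, $f'(0)=0$ and $f''(0)=\Lambda''(s_0)-2\kappa$. Hence
\begin{equation}\label{eq:contact}
|\Lambda''(s_0)|\le C\kappa,\qquad
e^{\beta s}(1-C\kappa s^2)\le\frac{H(s_0+s)}{H(s_0)}\le e^{\beta s+\kappa s^2/2}\quad(s\in\R).
\end{equation}
Taking $s=-\beta/\kappa$ in the upper bound gives
\begin{equation}\label{eq:slope}
\beta^2\le2\kappa(Dd+1).
\end{equation}

\begin{lemma}\label{lem:contact}
If $R/d\in\mathcal K$, then $\mu(\R\setminus\cC_{R/d})\le(Dd+1)R^{-c}$.
\end{lemma}

\begin{proof}
It is enough to show that $\mu(\R\setminus\cC_{2\kappa})\le(1-c)\,\mu(\R\setminus\cC_\kappa)$ whenever $\kappa,2\kappa\in\mathcal K$, and to iterate from $\kappa=1/d$.

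Since $\Lambda$ is bounded, for each $t$ the function $\Lambda(s)-\kappa(s-t)^2/2$ attains its maximum within a fixed distance of $t$, at a point of $\cC_\kappa$. So the components of $\R\setminus\cC_\kappa$ are bounded intervals. Take one and translate it to $(0,\ell)$.

The set $\cC_\kappa$ is where $\Lambda(s)-\kappa s^2/2$ equals its concave envelope, and the envelope is affine on $[0,\ell]$. Hence the parabola
\[
Q(s)=\Lambda(0)+ps+\kappa s^2/2,\qquad p=\Lambda'(0)\ge0,
\]
satisfies $Q\ge\Lambda$ on $\R$, with equality at $0$ and $\ell$. In particular $\mu([0,\ell])=\ell\,(p+\kappa\ell/2)$.

For $t\in[5\ell/6,\ell]$, let $s$ be a global maximizer of $\Lambda(s)-Q(s)-\kappa(s-t)^2/2$. Then $s\in\cC_{2\kappa}$. Comparing with the value at $\ell$ and using $\Lambda\le Q$ gives $|s-t|\le\ell-t$, so $2t-\ell\le s\le\ell$. The first-order condition gives
\[
\Lambda'(s)=p+\kappa(2s-t)\ge p+\kappa(3t-2\ell)\ge p+\kappa\ell/2 .
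\]
Let $I=\{s\in\cC_{2\kappa}\cap[0,\ell]:\Lambda'(s)\ge p+\kappa\ell/2\}$ and $\Theta(s)=2s-(\Lambda'(s)-p)/\kappa$. We have just shown that $\Theta(I)\supset[5\ell/6,\ell]$. The map $\Theta$ is $C^1$, and $|\Theta'|\le C$ on $\cC_{2\kappa}$ by \eqref{eq:contact}. Therefore
\[
\ell/6\le\int_I|\Theta'|\le C|I|,\qquad\text{and so}\qquad \mu(I)\ge(p+\kappa\ell/2)\,|I|\ge c\,\mu([0,\ell]).
\]
Summing over the components completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:prooflocal}

Let $\cX_d$ be the set of $x\in\cB$ which satisfy Lemma~\ref{lem:smooth} and $\rho(x)\ge e^{-d}/(2|\cB|)$. Then $\rho(\cB\setminus\cX_d)\le e^{-d}$. Fix $x\in\cX_d$ and write $\ve=\ve_x(N)$.

\subsubsection{Part (a)}

Let $\mathcal E$ be the set of $s\in[0,2Md]$ such that $s\notin\cC_{R/d}$ or $\Lambda'(s)<1/R$. By Lemma~\ref{lem:contact},
\[
|\Lambda(\mathcal E)|\le\mu(\mathcal E)\le(Dd+1)R^{-c}+2Md/R .
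\]
By \eqref{eq:trunc}, $\Lambda(\ve_x(\alpha d))=\log(e^{-\alpha d}+e^{-Dd})$. The derivative of this function of $\alpha$ is at most $-d/2$ on $[1/A,A]$. So the values of $\alpha$ for which $\ve\in\mathcal E$ have measure at most $CR^{-c}$.

For any other $\alpha$ put $\beta=\Lambda'(\ve)$. Then $1/R\le\beta\le C\sqrt R$ by \eqref{eq:slope}. Since $1\le e^NH(\ve)\le1+e^{-d}$ and $e^{N-Dd}\le e^{-d}$, the bounds \eqref{eq:contact} give
\[
e^{\beta s}(1-CRs^2/d)-e^{-d}\le e^N\tilde F_x(\ve+s)\le(1+e^{-d})\,e^{\beta s+Rs^2/(2d)} .
\]
This proves the lower bound in \eqref{eq:local}, and the upper bound when $\ve+s\le2Md$.

If $\ve+s>2Md$, then $F_x(\ve+s)\le1\le2\tilde F_x(\ve+s)$, and the last display forces $\beta s+Rs^2/(2d)\ge d/A-2$. As $\beta\le C\sqrt R$, this implies $Rs^2/(2d)\ge\log2$ for large $d$. The factor $2$ is therefore absorbed in \eqref{eq:local}.

\subsubsection{Part (b)}

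The set $\{(y,s):E(x,y)\le s\}$ is convex, and marginals of log-concave functions are log-concave \cite{Prekopa}. So $F_x$ is log-concave. It is $C^2$ near $\ve$, and with $\beta=(\log F_x)'(\ve)$,
\begin{equation}\label{eq:tangent}
e^NF_x(\ve+s)\le e^{\beta s}\qquad(s\in\R).
\end{equation}
Taking $s=2Md-\ve$ shows that $\beta\ge c$.

For an upper bound on $\beta$, let $0<t<1$. For almost every $y$,
\[
\rho(x+t(y-x))\ge\rho(x)^{1-t}\rho(y)^t\ge(\rho(x)/B^d)^{1-t}\rho(y).
\]
Integrating over $\{E(x,y)\le\ve\}$ gives $F_x(t^2\ve)\ge t^d(\rho(x)/B^d)^{1-t}F_x(\ve)$. Comparing logarithmic derivatives at $t=1$ gives $2\ve\beta\le d+\log(B^d/\rho(x))\le Cd$. So $\beta\le C$ by \eqref{eq:range}.

We can thus choose a power of two $R=R(A,B,M)$ with $R\ge\max(\beta^2,1/\beta)$ for all $(\alpha,x)$. Let $\kappa=R/d$ and write $e^NH(\ve+s)e^{-\beta s-\kappa s^2}=f_1(s)+f_2(s)$, where
\[
f_1(s)=e^N\tilde F_x(\ve+s)e^{-\beta s-\kappa s^2},\qquad f_2(s)=e^{N-Dd}e^{-\beta s-\kappa s^2}.
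\]
By \eqref{eq:tangent}, $f_1\le e^{-\kappa s^2}$. The Gaussian function $f_2$ has height at most $e^{-d+\beta^2/(4\kappa)}\le1$, so $|f_2''|\le2\kappa$. Now \eqref{eq:smooth} gives $\sup|f_1''|\le C\kappa$. Since $f_1(0)=1$ and $f_1'(0)=0$, we get $f_1(s)\ge1-C\kappa s^2$. With \eqref{eq:tangent} this proves \eqref{eq:local}.

\subsubsection{Part (c)}

Apply \eqref{eq:smooth} with $\kappa=1/d$ and $\beta=0$. Then $0\le f\le2$ and $|f''|\le C/d$, so $0\le f(-\sqrt d)\le C-\sqrt d\,H'(s_0)$. Thus $H'\le C/\sqrt d$ everywhere. By \eqref{eq:trunc}, $H(\ve_x(1))-H(\ve_x(2))=e^{-1}-e^{-2}$, and (c) follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Choose $M\ge2B$ with $AB/M\le\eta/3$, and then a power of two $R$ with $CR^{-c}\le\eta/3$. In the log-concave case take $R$ from Theorem~\ref{thm:local}(b) instead. Let $\cG_d$ be the set of $R$-regular pairs in $[1/A,A]\times\cX_d$. Its complement has measure at most $\eta$ for large $d$. From now on constants may also depend on $R$, $\gamma$ and, where it appears, $h$.

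\subsubsection{The function $\delta$}

Let $\ve=\ve_x(N)$ and $s_j=\ve_x(N-j)-\ve$, so that $e^NF_x(\ve+s_j)=e^j$. By \eqref{eq:local} and the monotonicity of $F_x$, we have $s_j=j/\beta+o(1)$ locally uniformly in $j$. By \eqref{eq:range}, $\psi'(\ve)=(2\ve/d)^{\gamma-1}$ lies in $[c,C]$, and $\psi'(\ve+O(1))=\psi'(\ve)+o(1)$. Hence, uniformly on $\cG_d$ and locally uniformly in $j$,
\begin{equation}\label{eq:linear}
\lambda_0=\beta/\psi'(\ve)+o(1),\qquad \delta(j)=j/\lambda_0+o(1).
\end{equation}
In particular $\lambda_0\ge c$. Convexity of $\psi$ gives
\begin{equation}\label{eq:convex}
\delta(j)\ge\psi'(\ve)\,s_j\qquad(j<N).
\end{equation}
Let $1\le j<N$. If $s_j\le d$, then \eqref{eq:local} gives $j\le e^{-d}+(\beta+R)s_j$. If $s_j>d$, then $j\le As_j$. In both cases $j\le Cs_j$, so $\lambda_G\le C$.

\subsubsection{Large terms and small terms}

Put $j_i=N-a_i$. Then $z_i/b=e^{-\lambda\delta(j_i)}$, and $z_i\le b$ exactly when $j_i\ge0$. The $n$ variables $e^{j_i}$ are independent and uniform on $(0,e^N)$, and $ne^{-N}\to1$. So their order statistics converge jointly in law to $(\zeta_k)$. By \eqref{eq:linear}, for each $L\ge0$ we have convergence of finite point configurations:
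\begin{equation}\label{eq:poisson}
\{z_i/b:\ j_i<L\}\Rightarrow\{\zeta_k^{-1/m}:\ \zeta_k<e^L\}.
\end{equation}
For the remaining terms and $p\in\{1,2\}$,
\[
\E\sum_i(z_i/b)^p\,\mathbf 1\{j_i\ge L\}=ne^{-N}I_p(L),\qquad I_p(L)=\int_L^Ne^{j-p\lambda\delta(j)}dj .
\]
We claim that
\begin{equation}\label{eq:dichotomy}
\lim_{L\to\infty}\limsup_dI_p(L)=0\ \text{ if }p\lambda>\lim\lambda_G,\qquad I_p(0)\to\infty\ \text{ if }p\lambda<\lim\lambda_G .
\end{equation}
The first statement follows from $\delta(j)\ge j/\lambda_G$ for $j\ge1$.

For the second, there are $\epsilon>0$ and $j_*=j_*(d)\in[1,N)$ with $p\lambda\delta(j_*)\le(1-\epsilon)j_*$. Along a subsequence where $j_*\to\infty$, the integral over $[j_*-1,j_*]$ is at least $e^{\epsilon j_*-1}\to\infty$. Along a subsequence where $j_*$ is bounded, \eqref{eq:linear} gives $p/m\le1-\epsilon$. Then $\liminf I_p(0)\ge\int_0^\infty e^{\epsilon j}dj=\infty$ by Fatou's lemma. This proves \eqref{eq:dichotomy}.

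\subsubsection{The four statements}

(i) Here $\lambda>\lim\lambda_G\ge\lim\lambda_0$, so $m<1$. By \eqref{eq:poisson} and \eqref{eq:dichotomy} with $p=1$, the ordered sequence of the $z_i/b$ converges in law in $\ell^1$ to $(\zeta_k^{-1/m})_k$. Both assertions follow.

(ii) Here $\bar\rho/b=ne^{-N}I_1(0)\to\infty$. The sum of the terms $z_i\le b$ has mean $\bar\rho$ and variance at most $b\bar\rho=o(\bar\rho^2)$. The sum of the other terms, divided by $b$, is tight by \eqref{eq:poisson}. Both assertions follow.

(iii) Here $2\lambda>\lim\lambda_G$, so $m<2$. Write $(\rh(x)-\bar\rho)/b$ as
\[
\sum_{j_i<L}\frac{z_i}b-ne^{-N}\int_0^Le^{j-\lambda\delta(j)}dj
\]
plus a centred remainder of variance at most $2I_2(L)$. By \eqref{eq:linear} and \eqref{eq:poisson}, the displayed variable converges in law to $\sum_{\zeta_k<e^L}\zeta_k^{-1/m}-\int_1^{e^L}t^{-1/m}dt$. Now let $L\to\infty$ and use \eqref{eq:dichotomy}.

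(iv) Let $V=(z_1/b)\mathbf 1\{a_1\le N\}$, which is an increasing function of $a_1$ on $(0,N]$. By Theorem~\ref{thm:local}(c), its values on $\{a_1\le1\}$ are at most $e^{-c\sqrt d}$ times its values on $\{2\le a_1\le N\}$. Hence
\[
\E V=(1+o(1))\,\E[V\mathbf 1\{a_1>1\}]\le(1+o(1))\,(e^{-1}\E V^2)^{1/2}.
\]
For large $d$ this gives $\sigma^2/b^2=n\Var V\ge\frac12n\E V^2\ge\frac12I_2(0)$, which tends to infinity by \eqref{eq:dichotomy}. The truncated terms are bounded by $b=o(\sigma)$, so Lindeberg's theorem applies to their sum. By \eqref{eq:poisson}, the other terms contribute $o(\sigma)$ in probability. \qed

\subsection{Proof of Corollary \ref{cor:pure}}

We may assume that $\alpha_d\to\alpha$ and that $\beta$ converges. We first show that, for every $\epsilon>0$ and all large $d$,
\begin{equation}\label{eq:chord}
j\le\beta s_j+\epsilon|s_j|\qquad(|j|\ge1,\ j<N).
\end{equation}
For log-concave $\rho$ this follows from \eqref{eq:tangent}.

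Let $\rho$ be pure. The functions $F_x$ are monotone and $J$ is continuous. So, after removing a set of $x$ of vanishing $\rho$-measure, we may assume that $-d^{-1}\log F_x(ud)\to J(u)$ locally uniformly along every sequence in $\cG_d$. By \eqref{eq:trunc} and \eqref{eq:range}, $J$ vanishes for large $u$ and $J(0+)=\infty$. Being convex, it is strictly decreasing where it is positive. Hence $\ve/d\to u_\alpha$. The upper bound in \eqref{eq:local} gives, in the limit,
\begin{equation}\label{eq:touch}
\alpha-J(u)\le\beta(u-u_\alpha)+R(u-u_\alpha)^2\qquad(u>0).
\end{equation}
There is equality at $u_\alpha$, so $\beta\to-J'(u_\alpha)$.

If $|s_j|\le\epsilon d/(2R)$, then \eqref{eq:local} gives $j\le e^{-d}+\beta s_j+\epsilon|s_j|/2$. This implies \eqref{eq:chord}, because $|s_j|\ge c$ when $|j|\ge1$.

For the other values of $j$ it is enough to show that $j\le\beta s_j+o(d)$ uniformly. Put $u=\ve_x(N-j)/d$, so that $j/d=\alpha_d+d^{-1}\log F_x(ud)$ and $s_j/d=u-u_\alpha+o(1)$. Choose $u_1>0$ with $J(u_1)\ge\alpha+\beta u_\alpha$, and let $u_2=u_\alpha+\alpha/\beta$, using the limiting $\beta$. On $[u_1,u_2]$ the claim follows from uniform convergence and the convexity of $J$. For $u<u_1$, monotonicity gives $j/d\le-\beta u_\alpha+o(1)$. For $u>u_2$, we use $j<N$. This proves \eqref{eq:chord}.

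For small $\epsilon$ the function $s\mapsto\beta s+\epsilon|s|$ is increasing. So \eqref{eq:linear}, \eqref{eq:convex} and \eqref{eq:chord} give, for every $\epsilon>0$ and large $d$,
\[
j\le\lambda_0\delta(j)+\epsilon|\delta(j)|\qquad(|j|\ge1,\ j<N).
\]
For $j\ge1$ this says that $\lambda_G\le\lambda_0+\epsilon$, so $\theta\to1$. In the pure case \eqref{eq:hGpure} then follows from \eqref{eq:linear}.

For $j\le-1$ it says that $-\delta(j)\le|j|/(\lambda_0-\epsilon)$. If $m>p$, dominated convergence therefore gives
\[
\E\sum_i(z_i/b)^p\mathbf 1\{z_i>b\}=ne^{-N}\int_{-\infty}^0e^{j-p\lambda\delta(j)}dj\longrightarrow\frac m{m-p}.
\]
With $p=1$ we get $(\E\rh(x)-\bar\rho)/b\to m/(m-1)$ for $m>1$. With $p=2$ we get $\sqrt{\Var\rh(x)}=\sigma+O(b)$ for $m>2$. We saw that $b=o(\bar\rho)$ in the first case and $b=o(\sigma)$ in the second. The corollary now follows from Theorem~\ref{thm:main}. \qed

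\subsection{Proof of Proposition \ref{prop:exp}}

Let $0<a\le N-L$. The number of indices with $a_i\ge a$ is binomial with mean $ne^{-a}\ge e^L$. By Chebyshev's inequality it is at least half its mean with probability at least $1-4e^{-L}$, and then $\rh(x)\ge\frac12e^{-a}k_h(\ve_x(a))$. Letting $a$ run through a maximizing sequence gives the lower bound.

With probability at least $1-2e^{-L}$, no $a_i$ exceeds $N+L$. The sum of the terms with $a_i\le N+L$ has mean $\int_0^{N+L}e^{-a}k_h(\ve_x(a))\,da\le(N+L)e^{\Phi(N+L)}$. Markov's inequality gives the upper bound. \qed

\section{Analysis of the examples}\label{sec:exproofs}

\subsection{Proof of Proposition \ref{prop:mix}}

For $y\sim\mathcal N(0,\nu\,\mathrm{Id})$ and $l>-1/\nu$,
\[
d^{-1}\log\E e^{-lE(x_d,y)}\to-\tfrac12\big[\log(1+\nu l)+l/(1+\nu l)\big].
\]
By the G\"artner--Ellis theorem, the lower tail of $E/d$ has a convex $C^1$ rate function $J_\nu$, which vanishes exactly for $u\ge(1+\nu)/2$. Taking $l=1/5$ in the Legendre transform shows that $J_1(3/4)>0.02>\alpha_0$. The rate function of the mixture is $J=\min(J_1,\alpha_0+J_{1/2})$.

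(a) The number of samples from the rare component converges in law to a Poisson variable of mean one. Each of them has energy $(3/4+o(1))d$. With probability tending to one, all other samples have energy at least $(u_0-o(1))d$, where $J_1(u_0)=\alpha_0$ and $u_0>3/4$. If $E_{\min}$ is the smallest energy, then $k_h(E_{\min})/n\le\rh(x_d)\le k_h(E_{\min})$. So when $\lambda(u_0-3/4)>\alpha_0$, the values of $d^{-1}\log\rh(x_d)$ on two events of limiting probabilities $1/e$ and $1-1/e$ are separated by a positive constant.

(b) As $\alpha\downarrow\alpha_0$, the solution $u_\alpha$ of $J(u)=\alpha$ increases to $3/4$, and $J=\alpha_0+J_{1/2}$ near $u_\alpha$. Inequality \eqref{eq:touch} does not use convexity, so $\lambda_0\to-J_{1/2}'(u_\alpha)$. This limit tends to $0$ as $\alpha\downarrow\alpha_0$. On the other hand $\ve_{x_d}(1)/d\to1$, so the choice $j=N-1$ gives $\lim\lambda_G\ge\alpha/(1-u_\alpha)\ge\alpha_0$. \qed

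\subsection{Proof of Proposition \ref{prop:cube}}

For $x,y$ in the support, $E(x,y)$ is twice the Hamming distance between their sign vectors, up to an error $O(1/d)$. This distance is binomial with parameters $d$ and $1/2$. So $\rho$ is pure, with $J(u)=\log2+\frac u2\log\frac u2+(1-\frac u2)\log(1-\frac u2)$ for $u\le1$ and $J(u)=0$ for $u\ge1$.

The logarithm of the ratio of the two largest weights is within $o(1)$ of the lattice $2h^{-2}\mathbb Z$. Under $\mathrm{PD}(m,0)$ it equals $m^{-1}\log(\zeta_2/\zeta_1)$, which has a density. \qed

\end{document}
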